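# A Short Proof of the Exactness of the Moment Cone Relaxation for Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Arima, Kim and Kojima on polynomial optimization problems (POPs) defined over a cone by homogeneous polynomials of a common degree. Under the hierarchy of copositivity and zeros at infinity conditions, the theorem says that the moment cone relaxation has the same optimal value as the POP. For relaxations built from monomials of that degree, it also says that the relaxed feasible region agrees, up to closure, with the convex hull of the lifted feasible region. We append the shifted objective function to the list of constraints and observe that the resulting vector is lexicographically nonnegative on the whole cone. One summation then gives the first assertion, and the separation theorem gives the second. The cone need not be closed or convex.

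**Key words.** Moment cone relaxation, polynomial optimization, completely positive programming, hierarchy of copositivity, lexicographic order.

**AMS Classification.** 90C20, 90C25, 90C26

## 1 Introduction

Burer [6] showed that a large class of quadratic optimization problems in binary and continuous variables can be written exactly as linear problems over the completely positive cone. Arima, Kim and Kojima [1] treated a model with quadratic constraints. For polynomial optimization problems (POPs), exact convex reformulations were obtained by Peña, Vera and Zuluaga [10, 11] and by Arima, Kim and Kojima [2]. The model of [2] is

$$\text{minimize}\quad \psi(x)\quad\text{subject to}\quad h_0(x)=1,\ \ h_j(x)=0\ (j\in J),\ \ x\in\mathbb L. \tag{1}$$

Here $J=\{1,\dots,\ell\}$, the set $\mathbb L\subset\mathbb R^n$ is a cone, and

$$\psi,h_0,\dots,h_\ell\ \text{ are homogeneous polynomials of one degree }\tau\ge1. \tag{2}$$

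The main theorem of that paper [2, Theorem 3.2] states that the *moment cone relaxation* of (1) is exact under the hierarchy of copositivity and zeros at infinity conditions, which we recall in Section 3. Exactness holds both for the optimal value and for the closed convex hull of the lifted feasible region.

Our purpose is to prove this theorem in full by a simpler argument. Under the same conditions, if $c$ is a lower bound for (1), then at every $x\in\mathbb L$ the first nonzero entry, if any, of

$$F(x)=\big(h_1(x),\ \dots,\ h_\ell(x),\ \psi(x)-c\,h_0(x)\big) \tag{3}$$

is positive. This property is preserved by addition. A feasible solution of the relaxation is a sum of lifted points of $\mathbb L$, and the corresponding sum of the vectors (3) is $(0,\dots,0,\ \text{objective value}-c)$. Hence $c$ is a lower bound for the relaxation too.

We compare this with two earlier approaches. The proof in [2] first establishes the convexity of the moment cone. It then decomposes a feasible solution of the relaxation, locates the summands by induction over the constraints, and divides them into two classes according to whether $h_0$ vanishes. One class is rescaled, and each member of the other is replaced by an approximating sequence. Weight is then moved from a distinguished summand to these sequences, producing convex combinations that converge to the given solution.

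Kim, Kojima and Toh [7], building on [4], developed a geometric approach, which was continued in [3]. They show that the constraints cut out a face of the convex hull of a nonconvex cone, and that this face is generated by the points of the nonconvex cone that it contains. They then split the relaxed feasible region into a Minkowski sum of two convex hulls, and split the optimal value accordingly [7, Lemmas 2.1, 3.1, 3.4 and Theorem 3.2]. Their theory is more general, and it characterizes exactness for an individual objective function. To recover the theorem of [2] from it, one must still deduce their condition from the zeros at infinity condition and pass from optimal values to sets.

By comparison, the proof below

- handles the constraints and the objective function in one inequality, with no chain of faces,
- adds up the summands of a feasible solution without classifying or modifying them,
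- constructs neither approximating convex combinations nor a decomposition of the feasible region,
- uses no theorem of convex analysis for the optimal values, and only the separation theorem for the feasible regions.

The ingredients have precedents. Passing from nonnegativity on a set to nonnegativity at infinity by continuity is an idea used in [10, 11]. The shifted objective function is the usual dual slack, and separation is used in [3, Theorem 1.2 (iii)] to pass from optimal values to sets in a compact setting. Martínez-Legaz [9] described faces of convex sets through the lexicographic order. The entries of (3) form a facial reduction sequence, a notion going back to Borwein and Wolkowicz [5], and our summation is a form of the weak duality for such sequences in Liu and Pataki [8, Definition 2 and Theorem 2]. Our contribution is the observation that checking (3) pointwise on $\mathbb L$ replaces the constructions described above.

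Section 2 fixes the notation and gives an example. The theorem is stated in Section 3 and proved in Section 4. Section 5 applies the same argument to nonhomogeneous POPs, and Section 6 contains some final remarks.

## 2 Preliminaries

### 2.1 Notation and symbols

A set $\mathbb L$ is a *cone* if $\lambda x\in\mathbb L$ whenever $x\in\mathbb L$ and $\lambda\ge0$. For a set $A$, we write $\operatorname{conv}A$ for its convex hull, $\operatorname{cl}A$ for its closure, and $\mathbb R_+A=\{\mu y:\mu\ge0,\ y\in A\}$. The *horizon cone* $A^\infty$ consists of all limits of sequences $\mu_ry_r$ with $y_r\in A$, $\mu_r\ge0$ and $\mu_r\to0$. In particular, $A^\infty\subset\operatorname{cl}(\mathbb R_+A)$.

Let $\mathcal H\subset\mathbb Z^n_+$ be a finite set of exponents, and let $\mathbb R[x,\mathcal H]$ be the space of polynomials $f(x)=\sum_{\beta\in\mathcal H}f_\beta x^\beta$. For $x\in\mathbb R^n$ and $z\in\mathbb R^{\mathcal H}$, put

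$$m(x)=(x^\beta)_{\beta\in\mathcal H}\in\mathbb R^{\mathcal H},\qquad \langle f,z\rangle=\sum_{\beta\in\mathcal H}f_\beta z_\beta .$$

Then $\langle f,m(x)\rangle=f(x)$, and every linear function on $\mathbb R^{\mathcal H}$ equals $\langle f,\cdot\rangle$ for some $f\in\mathbb R[x,\mathcal H]$.

A vector $u$ is *lexicographically nonnegative*, written $u\succeq0$, if $u=0$ or its first nonzero entry is positive. We have

$$u_1\succeq0,\ \dots,\ u_q\succeq0\quad\Longrightarrow\quad u_1+\dots+u_q\succeq0. \tag{4}$$

Indeed, at the first position where some summand is nonzero, all summands are nonnegative and one is positive.

The only result that we use without proof is the separation theorem [12, Corollary 11.5.1]: if a point $z$ of a Euclidean space lies outside $\operatorname{cl}\operatorname{conv}A$, then some linear function has a value at $z$ strictly below its infimum over $A$.

### 2.2 An illustrative example

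Consider

$$\text{minimize}\quad (x_1-x_2)^2-x_2x_3\quad\text{subject to}\quad x_1^2=1,\ \ x_3^2=0,\ \ x\in\mathbb R^3_+. \tag{5}$$

The feasible region is the half-line $\{(1,t,0):t\ge0\}$, and the optimal value is $c=0$. No Lagrange multiplier $\lambda$ certifies this bound, since $\psi-c\,h_0+\lambda h_1$ takes the value $-\varepsilon+\lambda\varepsilon^2<0$ at $(1,1,\varepsilon)$ for small $\varepsilon>0$. However, the vector (3),

$$F(x)=\big(x_3^2,\ (x_1-x_2)^2-x_2x_3\big),$$

is lexicographically nonnegative everywhere. Either its first entry is positive, or that entry vanishes and the second is a square.

## 3 Main results

Let $T_*$ be the feasible region of (1). Let $\mathcal H_{\min}$ be the set of exponents that occur in $\psi,h_0,\dots,h_\ell$, and let $\mathcal H_{\max}=\{\beta\in\mathbb Z^n_+:\beta_1+\dots+\beta_n=\tau\}$. For a finite set $\mathcal H\supset\mathcal H_{\min}$, the moment cone, the lifted feasible region and the relaxed feasible region of [2] are

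$$\begin{aligned}
\mathbb M(\mathcal H,\mathbb L)&=\Big\{\sum_{p=1}^q m(x_p):\ q\in\mathbb Z_+,\ x_1,\dots,x_q\in\mathbb L\Big\},\\
\widetilde T(\mathcal H)&=\{m(x):x\in T_*\},\\
\widehat T(\mathcal H)&=\{z\in\mathbb M(\mathcal H,\mathbb L):\ \langle h_0,z\rangle=1,\ \langle h_j,z\rangle=0\ (j\in J)\}.
\end{aligned}$$

The moment cone relaxation minimizes $\langle\psi,z\rangle$ over $\widehat T(\mathcal H)$. The conditions for its exactness are

$$h_0(x)\ge0\quad\text{if } x\in\mathbb L, \tag{6}$$

$$h_j(x)\ge0\quad\text{if } x\in\mathbb L\text{ and }h_i(x)=0\ (1\le i<j)\qquad(j\in J), \tag{7}$$

$$x\in T_*^\infty\quad\text{if } x\in\mathbb L\text{ and }h_0(x)=h_1(x)=\dots=h_\ell(x)=0. \tag{8}$$

Conditions (6) and (7) form the *hierarchy of copositivity*, and (8) is the *zeros at infinity* condition. Together they are conditions (14)–(16) of [2].

**Theorem 3.1** *Let $\mathbb L$ be a cone, let $\mathcal H\supset\mathcal H_{\min}$ be finite, and suppose that (2), (6), (7) and (8) hold.*

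*(a) The POP and its relaxation have the same optimal value, finite or not:*

$$\inf\{\psi(x):x\in T_*\}=\inf\{\langle\psi,z\rangle:z\in\widehat T(\mathcal H)\}.$$

*(b) If also $\mathcal H\subset\mathcal H_{\max}$, then $\operatorname{cl}\operatorname{conv}\widetilde T(\mathcal H)=\operatorname{cl}\widehat T(\mathcal H)$.*

The two parts are proved in Sections 4.1 and 4.2. For closed $\mathbb L$ and $\mathcal H\subset\mathcal H_{\max}$, they are precisely Theorem 3.2 of [2]. Part (a) also contains Corollary 3.3 of [2], which allows larger sets $\mathcal H$.

The closures in (b) cannot be omitted. In example (5), take $m(x)=(x_1^2,x_1x_2,x_2^2,x_2x_3,x_3^2)$. Conditions (6) and (7) are clear, and (8) holds because $(0,s,0)=\lim_{r\to\infty}r^{-1}(1,rs,0)$ for $s\ge0$. The point $m(1,0,0)+m(0,1,0)=(1,0,1,0,0)$ belongs to $\widehat T(\mathcal H)$, but it is not a convex combination of points $(1,t,t^2,0,0)$ with $t\ge0$.

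## 4 Proof

### 4.1 Proof of (a) in Theorem 3.1

Since $\widetilde T(\mathcal H)\subset\widehat T(\mathcal H)$, every lower bound for the relaxation is a lower bound for (1). Conversely, let $c\in\mathbb R$ satisfy $\psi\ge c$ on $T_*$. The polynomial $g=\psi-c\,h_0$ is nonnegative on $T_*$. Being homogeneous and continuous, it is nonnegative on $\operatorname{cl}(\mathbb R_+T_*)$. We claim that

$$F(x)=\big(h_1(x),\dots,h_\ell(x),g(x)\big)\succeq0\qquad\text{for every }x\in\mathbb L. \tag{9}$$

If $h_j(x)\ne0$ for some $j\in J$, this is (7). Otherwise, (6) leaves two cases. If $h_0(x)>0$, then $h_0(x)^{-1/\tau}x\in T_*$. If $h_0(x)=0$, then $x\in T_*^\infty$ by (8). In both cases $x\in\operatorname{cl}(\mathbb R_+T_*)$, so $g(x)\ge0$ and (9) holds.

Now let $z=\sum_p m(x_p)\in\widehat T(\mathcal H)$ with all $x_p\in\mathbb L$. By (9) and (4),

$$\big(0,\dots,0,\ \langle\psi,z\rangle-c\big)=\big(\langle h_1,z\rangle,\dots,\langle h_\ell,z\rangle,\langle g,z\rangle\big)=\sum_pF(x_p)\succeq0 .$$

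Hence $\langle\psi,z\rangle\ge c$. The two problems have the same real lower bounds, and therefore the same infimum. ∎

### 4.2 Proof of (b) in Theorem 3.1

A convex combination $\sum_p\lambda_pm(y_p)$ with $y_p\in T_*$ satisfies the linear equations defining $\widehat T(\mathcal H)$. Since $\mathcal H\subset\mathcal H_{\max}$, it equals $\sum_pm(\lambda_p^{1/\tau}y_p)\in\mathbb M(\mathcal H,\mathbb L)$. Thus $\operatorname{conv}\widetilde T(\mathcal H)\subset\widehat T(\mathcal H)$.

Every $f\in\mathbb R[x,\mathcal H]$ is homogeneous of degree $\tau$, and (6)–(8) do not involve the objective function. So (a) applies with $f$ in place of $\psi$. That is, every linear function has the same infimum over $\widehat T(\mathcal H)$ as over $\widetilde T(\mathcal H)$. By the separation theorem, $\widehat T(\mathcal H)\subset\operatorname{cl}\operatorname{conv}\widetilde T(\mathcal H)$. Taking closures in the two inclusions gives (b). ∎

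## 5 Nonhomogeneous model

The same summation applies directly to the problem

$$\text{minimize}\quad\varphi(w)\quad\text{subject to}\quad g_j(w)=0\ (j\in J),\ \ w\in\mathbb K, \tag{10}$$

where $\varphi,g_1,\dots,g_\ell$ are arbitrary polynomials and $\mathbb K\subset\mathbb R^n$. Let $\mathcal G\subset\mathbb Z^n_+$ be a finite set containing $0$ and all exponents that occur in these polynomials. Let $\mathcal C$ be the cone of finite nonnegative combinations of the vectors $v(w)=(w^\alpha)_{\alpha\in\mathcal G}$ with $w\in\mathbb K$. The relaxation studied in [2, Section 5], following [10], is

$$\text{minimize}\quad\langle\varphi,y\rangle\quad\text{subject to}\quad y_0=1,\ \ \langle g_j,y\rangle=0\ (j\in J),\ \ y\in\mathcal C. \tag{11}$$

**Proposition 5.1** *Suppose that, for each $j\in J$, we have $g_j(w)\ge0$ whenever $w\in\mathbb K$ and $g_i(w)=0$ $(1\le i<j)$. Then (10) and (11) have the same optimal value.*

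*Proof:* If $w$ is feasible for (10), then $v(w)$ is feasible for (11) with the same objective value. Conversely, let $c\in\mathbb R$ be a lower bound for (10). By the hypothesis,

$$\big(g_1(w),\dots,g_\ell(w),\varphi(w)-c\big)\succeq0\qquad\text{for every }w\in\mathbb K.$$

Let $y=\sum_p\lambda_pv(w_p)$ be feasible for (11), with $\lambda_p\ge0$ and $w_p\in\mathbb K$. Then $\sum_p\lambda_p=y_0=1$. Summing the displayed vectors at the points $w_p$ with the weights $\lambda_p$ gives $(0,\dots,0,\langle\varphi,y\rangle-c)\succeq0$. ∎

No condition at infinity is needed here because $\mathcal C$ is defined without taking a closure. For feasible problems, the proposition can also be derived from the general theory of [7].

In [2, Section 5], this conclusion is stated under an additional zeros at infinity condition and is deduced by homogenizing (10). The direct proof avoids a difficulty in that deduction, namely that homogenization need not preserve the hierarchy of copositivity. For example, $\mathbb K=\mathbb R_+$, $\varphi(w)=g_1(w)=w$ and $g_2(w)=-w^2$ satisfy both conditions (28) and (29) of [2]. Their homogenizations $h_1=w_0w$ and $h_2=-w^2$ violate (7) at $(w_0,w)=(0,1)$.

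## 6 Concluding remarks

Under (2) and (6)–(8), we have derived the exactness of the moment cone relaxation from the single pointwise inequality (9). Each condition is used once: (7) controls the first $\ell$ entries of the vector, while (6) and (8) control the last. Neither Lemma 3.1 of [2] nor any closedness assumption on $\mathbb L$ or on the moment cone is needed.

Polynomials enter Section 4 only through continuity and positive homogeneity. The proof therefore remains valid when $m$ is any continuous map from $\mathbb R^n$ to a Euclidean space with $m(\lambda x)=\lambda^\tau m(x)$ for all $\lambda\ge0$, provided that $\psi,h_0,\dots,h_\ell$ are linear functions of $m(x)$ and (6)–(8) hold.
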